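# Closing the Loop: A Short Convergence Proof for CocktailSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

CocktailSGD (Wang et al., 2023) compresses communication in both directions and still achieves linear speedup on smooth non-convex objectives, without assuming bounded gradients. Its analysis tracks two coupled error buffers through several pages of squared estimates. *How much of this work does the theorem need?* We give a self-contained proof of about one page. In a single root-mean-square norm over iterations, workers and randomness, each buffer is bounded in one line by the triangle inequality. The usual descent step then leaves one scalar linear inequality. The proof keeps the original algorithm, assumptions and learning rate. It also gives smaller constants and shows that the last term of the published rate can be deleted.

## 1. Introduction

Error compensation makes aggressive compression possible by storing whatever was not transmitted and sending it later. CocktailSGD does this at both the workers and the server. The main theorem of Wang et al. (2023, Theorem 3.5) states that, with $N$ workers, $T$ iterations and relative compression error $\omega$, the average squared gradient norm is

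$$O\left(\frac1{\sqrt{NT}}+\frac1{(1-\omega)^{4/3}T^{2/3}}+\frac1{(1-\omega)^2T^2}\right).\tag{1}$$

The difficulty is a circular dependence. Gradients fill the worker buffers, these fill the server buffer, and both buffers move the points where the next gradients are computed. Existing analyses cut this circle with an extra assumption, or follow it through recursions for squared errors.

Our starting point is that *the theorem concerns an average over the whole run, so the buffers only need to be bounded on average*. In the corresponding norm, left unsquared, every link in the circle is linear:

1. **Worker buffers** are at most $1/(1-\omega)$ times the gradient steps.
2. **The server buffer** is at most $2/(1-\omega)$ times the worker buffers.
3. **Gradients** exceed their usual SGD bound by at most a multiple of the buffers.

From these three facts, **(Contribution 1)** we prove the theorem with no unrolled recursion, tuned Young inequality or weighted Lyapunov function. The argument invokes no earlier convergence result. In addition, **(Contribution 2)** we obtain (1) as printed, whereas the original calculation ends with $T$ in place of $T^2$ in the last term.

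The virtual iterate and the descent step are standard, and we take them over from Wang et al. Closing a circle of norm inequalities is the small-gain method of control theory. The simplification comes from applying that method to the two buffers. Section 4 gives the sources.

## 2. The CocktailSGD Framework

**Problem Formulation.** The goal is to minimize $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$, where $f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}f_i(x;\zeta)$. We write $x_t$ for the global model and $w_t^{(i)}$ for the local model of worker $i$. A bar denotes the average over workers.

**Algorithm 1** (CocktailSGD; Wang et al., 2023). Start from $w_0^{(i)}=x_0$ and $e_0=0$. For $t=0,\dots,T-1$, draw $\zeta_t^{(i)}\sim\mathcal D_i$ and set

$$
\begin{aligned}
g_t^{(i)}&=\nabla f_i(w_t^{(i)};\zeta_t^{(i)}), &\qquad \delta_t^{(i)}&=w_t^{(i)}-x_t,\\
\Delta_t&=e_t+\frac1N\sum_i\mathcal C[\delta_t^{(i)}], & e_{t+1}&=\Delta_t-\mathcal C[\Delta_t],\\
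w_{t+1}^{(i)}&=w_t^{(i)}-\gamma g_t^{(i)}+\mathcal C[\Delta_t]-\mathcal C[\delta_t^{(i)}], & x_{t+1}&=x_t+\mathcal C[\Delta_t].
\end{aligned}
$$

Here $\mathcal C$ is a possibly random compressor. Each message is compressed once, and the result is reused wherever it appears. We call $\delta$ the worker buffers and $e$ the server buffer.

### 2.1. Existing Methods of Bounding the Buffers

In each iteration a buffer contracts and receives a new input. Squaring this relation creates a cross term, which is usually removed by Young's inequality with a parameter tuned to $\omega$. The resulting recursion is then unrolled (Stich & Karimireddy, 2019) or built into a Lyapunov function (Stich, 2020). CocktailSGD has two buffers in series, and Wang et al. devote a separate lemma to each.

### 2.2. Design the Norm

For an array $u=(u_t^{(i)})$ of square-integrable random vectors, define

$$|u|=\left(\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\|u_t^{(i)}\|^2\right)^{1/2}.$$

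A sequence with no worker index is treated as constant in $i$. The quantity bounded in (1) is therefore $|\nabla f(x)|^2$. This is an $L^2$ norm, so it satisfies the triangle inequality. We use two more properties.

- **Averaging.** We have $|\bar u|\le|u|$ and $|u-\bar u|\le|u|$, because $|\bar u|^2+|u-\bar u|^2=|u|^2$.
- **Delay.** If $u_0=0$ and $u_{t+1}=v_t$, then $|u|\le|v|$, because the sum for $u$ is the sum for $v$ without its last time step.

The delay property puts the same number on both sides of a buffer's recursion, so nothing needs to be unrolled.

## 3. Theoretical Analysis

The hypotheses are those of Wang et al., with the same numbering.

**Assumption 3.1. (Smoothness)** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.2. (Data Sampling)** For all $i$ and $x$, with $\zeta\sim\mathcal D_i$,
$$\mathbb E\,\nabla f_i(x;\zeta)=\nabla f_i(x),\qquad \mathbb E\|\nabla f_i(x;\zeta)-\nabla f_i(x)\|^2\le\sigma^2.$$

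**Assumption 3.3. (Data Heterogeneity)** For all $x$,
$$\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2.$$

**Assumption 3.4. (Compression Error)** For some $0\le\omega<1$ and all $x$,
$$\mathbb E\|\mathcal C[x]-x\|^2\le\omega^2\|x\|^2.$$

The original Assumption 3.3 misprints $\nabla f(x)$ as $f(x)$. As in the original proof, the samples of an iteration are independent of each other and of the past, and Assumption 3.4 applies to each call conditionally on its input. The compressors may be biased and may be correlated across workers.

Let $f^*=\inf f$ and $F=f(x_0)-f^*$, with $0<F<\infty$. Write $V^2=\sigma^2+3\varsigma^2$.

**Theorem 3.5.** *Let Assumptions 3.1–3.4 hold for Algorithm 1.*

*(i) For a learning rate $\gamma>0$, put*
$$\kappa=\frac{4\gamma L}{(1-\omega)^2},\qquad m=\min\left\{\frac1{\gamma T},\,L\right\},\qquad S=\sqrt{2Fm+\frac{\gamma L\sigma^2}N}.$$
*If $\kappa<1$, then*
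$$\left(\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\right)^{1/2}\le\frac{S+\kappa(\sigma+\varsigma)}{1-\kappa}.\tag{2}$$

*(ii) Take the learning rate of Wang et al.,*
$$\gamma=\left(\sigma\sqrt{\frac TN}+\frac{V^{2/3}L^{2/3}T^{1/3}}{F^{1/3}(1-\omega)^{4/3}}+\frac{35L}{(1-\omega)^2}\right)^{-1},\tag{3}$$
*and put $\theta=1/((1-\omega)^2T)$. Then, for all $N,T\ge1$,*
$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2&\le\frac{(6F+3L)\sigma}{\sqrt{NT}}+70(FLV\theta)^{2/3}+6FL\min\{1,35\theta\}\\
&=O\left(\frac1{\sqrt{NT}}+\frac1{(1-\omega)^{4/3}T^{2/3}}\right).
\end{aligned}\tag{4}
$$
*In particular, (1) holds. In both (1) and (4), the hidden constant depends only on $F,L,\sigma,\varsigma$.*

The complete proof is in Appendix A.

**Remark I: Full Strength.** The original calculation yields a last term of order $FL\theta$, which becomes $1/((1-\omega)^2T^2)$ in its final line without explanation. Bound (4) covers both readings, since $\min\{1,35\theta\}$ is at most $35\theta$ and also at most $(35\theta)^{2/3}$. Before the learning rate is tuned, the three constants $8,8,400$ of the original bound become $6,3,64$ in (10) below. Part (i) also widens the admissible range from $\gamma\le(1-\omega)^2/(35L)$ to $\gamma<(1-\omega)^2/(4L)$.

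**Remark II: Comparison to Previous Proofs.** The table shows what has been removed.

| Task | Wang et al. (2023) | This paper |
|---|---|---|
| Worker buffers | Unrolling and a geometric convolution bound (Lemma A.1) | First inequality of (5) |
| Server buffer | Young's inequality with a tuned parameter, then a further splitting of squares (Lemma A.2) | Second inequality of (5) |
| Descent of the virtual iterate | Standard | The same |
| Return to the global model | Two splittings of squares and Lemma A.2 again | One triangle inequality |
| Unbounded gradients | Two nested absorption arguments, each with its own condition on $\gamma$ | One scalar inequality, (9) |

The original Lemma A.1 also passes from a bound on $\mathbb E\|\delta_t^{(i)}\|$ to one on $\mathbb E\|\delta_t^{(i)}\|^2$ by squaring, a step that needs repair. Our norm uses second moments throughout, so this issue does not arise. We know of no other proof of the theorem. The related analyses in Section 4 treat a single compression stage, add an assumption, or change the algorithm.

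**Remark III: The Role of $\omega$.** Each compression stage costs one factor $1/(1-\omega)$, and the triangle inequality loses nothing here for general inputs. Take $N=d=1$ and $\mathcal C[v]=(1+\omega)v$, and feed the buffers $g_t=(-1)^t$. Then $\|\delta_t\|\to\gamma/(1-\omega)$ and $\|e_t\|\to\omega(1+\omega)\gamma/(1-\omega)^2$, so both inequalities in (5) become equalities as $T\to\infty$. This example concerns the buffer estimates only, and we do not claim that (4) is optimal.

## 4. Related Work

**Error compensation** goes back to Seide et al. (2014). Its analysis through a virtual iterate builds on Mania et al. (2017) and was developed by Stich et al. (2018) and Karimireddy et al. (2019). The simplest comparable proofs we know without bounded gradients are those of Stich & Karimireddy (2019), for one worker, and Stich (2020), for heterogeneous workers. Both treat a single compression stage, by the methods of Section 2.1. The first inequality of (5) does the corresponding job here, although their finer treatment of the noise gives a better coefficient of $\sigma$ in the compression term.

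**Bidirectional compression** was analyzed by Tang et al. (2019) under bounded compression errors and by Zheng et al. (2019) under bounded gradients. Li & Li (2022) add an assumption on the average of the compressed messages. Gruntkowska et al. (2023) use unbiased compressors at the workers, and Cheng et al. (2024) periodically synchronize without compression. Bai et al. (2026) use unsquared recursions for the buffers, as we do, but for first moments at each iteration and under a bound on the gradients.

**Small-gain arguments** bound a feedback loop by multiplying the gains of its parts (Zames, 1966). In decentralized optimization, Xu et al. (2015) use truncated $\ell_2$ norms of error sequences, and Nedić et al. (2017) close a cycle of inequalities in weighted supremum norms. Our norm adapts this idea by also averaging over workers and randomness. The idea of summing a recursion over time and using $e_0=0$ appears, in squared form, in Lemma A.2 of Wang et al. (2023).

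## 5. Conclusion

The convergence theorem for CocktailSGD follows from two one-line buffer estimates, the standard descent step and one scalar inequality. Measuring the whole run in one unsquared norm removes both technical lemmas of the original analysis and gives a slightly stronger result.

## A. Theoretical Analysis

### A.1. Proof to Theorem 3.5

*Proof.* By Assumptions 3.1, 3.2 and 3.4 and induction on $t$, every vector in Algorithm 1 is square-integrable. Hence all norms and expectations below are finite.

**Step 1: Gradients bound the buffers.** Both buffers start at zero and satisfy
$$\delta_{t+1}^{(i)}=\delta_t^{(i)}-\mathcal C[\delta_t^{(i)}]-\gamma g_t^{(i)},\qquad e_{t+1}=\Delta_t-\mathcal C[\Delta_t].$$
Assumption 3.4 gives $|\delta-\mathcal C[\delta]|\le\omega|\delta|$ and $|\Delta-\mathcal C[\Delta]|\le\omega|\Delta|$. By averaging, $|\Delta|\le|e|+|\mathcal C[\delta]|\le|e|+(1+\omega)|\delta|$. The delay property now yields
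$$|\delta|\le\omega|\delta|+\gamma|g|,\qquad |e|\le\omega|e|+\omega(1+\omega)|\delta|.\tag{5}$$
Therefore
$$D:=|\delta|+|e|\le\frac{1+\omega^2}{1-\omega}\,|\delta|\le\frac{2\gamma}{(1-\omega)^2}\,|g|.\tag{6}$$

**Step 2: Buffers bound the gradients.** Let $y_t=\bar w_t+e_t$. The updates give $y_0=x_0$ and $y_{t+1}=y_t-\gamma\bar g_t$. Since $y-x=e+\bar\delta$ and $y-w=e-(\delta-\bar\delta)$, averaging gives
$$|y-x|\le D,\qquad |y-w|\le D.\tag{7}$$

Given the past, $\bar g_t$ has mean $h_t=\frac1N\sum_i\nabla f_i(w_t^{(i)})$ and variance at most $\sigma^2/N$. By smoothness and $\gamma L\le1$,
$$
\begin{aligned}
\mathbb Ef(y_{t+1})-\mathbb Ef(y_t)&\le-\gamma\,\mathbb E\langle\nabla f(y_t),h_t\rangle+\frac\gamma2\mathbb E\|h_t\|^2+\frac{\gamma^2L\sigma^2}{2N}\\
&=\frac\gamma2\left(\mathbb E\|\nabla f(y_t)-h_t\|^2-\mathbb E\|\nabla f(y_t)\|^2+\frac{\gamma L\sigma^2}N\right).
\end{aligned}
$$
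Smoothness, averaging and (7) give $|\nabla f(y)-h|\le LD$. Summing over $t<k$, for any $0\le k\le T$, we get
$$2\,\mathbb E[f(y_k)-f^*]+\gamma\sum_{t<k}\mathbb E\|\nabla f(y_t)\|^2\le R:=2F+\gamma T\left(\frac{\gamma L\sigma^2}N+L^2D^2\right).$$

Both terms on the left are nonnegative. The second, at $k=T$, gives $|\nabla f(y)|^2\le R/(\gamma T)$. The first, at each $k<T$, gives $|\nabla f(y)|^2\le LR$, because $f^*\le f(z-\nabla f(z)/L)\le f(z)-\|\nabla f(z)\|^2/(2L)$ for every $z$. Since $m\gamma T\le1$, we conclude that
$$|\nabla f(y)|\le\sqrt{mR}\le\sqrt{S^2+L^2D^2}\le S+LD.\tag{8}$$

**Step 3: Close the loop.** Put $B=S+2LD$. By (7) and (8),
$$|\nabla f(x)|\le LD+|\nabla f(y)|\le B.$$
Passing from $g_t^{(i)}$ to $\nabla f_i(w_t^{(i)})$, then to $\nabla f_i(y_t)$, and then to $\nabla f(y_t)$ gives
$$|g|\le\sigma+LD+\varsigma+|\nabla f(y)|\le\sigma+\varsigma+B.$$
Inequality (6) says that $2LD\le\kappa|g|$, so
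$$B\le S+\kappa(\sigma+\varsigma+B).\tag{9}$$
Solving for $B$ proves part (i).

**Step 4: Substitute the learning rate.** The choice (3) has $\kappa\le4/35$, so $2/(1-\kappa)^2\le3$. Also $(\sigma+\varsigma)^2\le\frac43V^2$ by Cauchy–Schwarz. Squaring (2) gives
$$|\nabla f(x)|^2\le3S^2+4\kappa^2V^2=6Fm+\frac{3\gamma L\sigma^2}N+\frac{64\gamma^2L^2V^2}{(1-\omega)^4}.\tag{10}$$
Expanding $1/(\gamma T)$ by (3), and using $\min\{a+b,L\}\le a+\min\{b,L\}$ for $a\ge0$, we have
$$Fm\le\frac{F\sigma}{\sqrt{NT}}+(FLV\theta)^{2/3}+FL\min\{1,35\theta\}.$$
Bounding $1/\gamma$ below by its first and second summands gives, respectively,
$$\frac{\gamma L\sigma^2}N\le\frac{L\sigma}{\sqrt{NT}},\qquad\frac{\gamma^2L^2V^2}{(1-\omega)^4}\le(FLV\theta)^{2/3}.$$
Inserting these three bounds into (10) proves the first line of (4). The second line follows from $\min\{1,35\theta\}\le(35\theta)^{2/3}$. ∎
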